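# MEASUREMENT DESIGN WITH SIDE INFORMATION: EXACT KNOWN-SUPPORT AND LOW-NOISE LIMITS FOR CLUSTERED SPARSE SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how a compressive sensing encoder should use side information that gives each coordinate its own probability of being active. All matrices with a given number of rows and total energy are allowed. The coordinates may be active independently, or in positively dependent clusters driven by common thresholds. For Gaussian amplitudes and a decoder that knows the support, we determine the least asymptotic mean squared error at every noise level. For a decoder that does not know the support, and amplitudes with finite variance and Fisher information, we determine the exact limit of the ratio of error to noise variance as the noise vanishes. Both limits depend only on the distribution of the activity probabilities. They are approached by sensing coordinates of different probability separately, with rows allocated by a water-filling rule. At low noise, Gaussian matrices with reweighted columns are strictly suboptimal, by a factor that can be arbitrarily large. The decoder for unknown supports is not computationally efficient.

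***Index Terms*—** Compressive sensing, side information, measurement design, structured sparsity, noise sensitivity

## 1. INTRODUCTION

In video, longitudinal imaging and sensor networks, an earlier or neighbouring signal indicates where the signal of interest is likely to be active. Its use at the decoder has been analysed in detail [2]. Song, Mota, Deligiannis and Rodrigues [1] proposed to use it at the encoder as well. They draw a Gaussian matrix whose columns have less energy where the side information vanishes, and they bound the number of measurements needed by $\ell_1$-$\ell_1$ minimization.

Their work raises two questions. What is the best matrix that can be built from the side information? How much is lost if the encoder does not have it? Energy is a resource only when there is noise, so we study these questions for noisy measurements and optimal decoders.

Earlier designs optimize within a family of matrices, or for a simpler source. Zhao and Dai [3] allocate column energies in a Gaussian matrix, and Guo and Davies [6] allocate measurements among image bands. Renna et al. [4] give the optimal water-filling design for a single Gaussian source. Shirazinia and Dey [5] take the known-support error as a design criterion. To our knowledge, these works give no matching lower bound over all matrices for a random support with unequal probabilities. We prove such a bound, and it remains exact when the support is clustered.

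**Problem statement.** All probabilities are conditional on what the encoder knows. This knowledge provides numbers $p_1,\dots,p_n\in[0,1]$. The coordinates are partitioned into *groups*. The partition may be random and need not be known. Each group $G$ independently draws a threshold $U_G$, uniform on $[0,1]$, and the *support* is

$$S=\{j:\ U_{G(j)}\le p_j\},\tag{1}$$

where $G(j)$ is the group containing $j$. Thus $\Pr(j\in S)=p_j$.

Singleton groups give independent activity. Larger groups give block sparsity, supports shared by several sensors, and nested supports. Random intervals give stationary binary Markov chains with nonnegative correlation. For constant $p_j$, (1) is a divide-and-colour model [12].

The decoder knows a vector $\mathbf w$. For $j\notin S$ we have $x_j\in\{0,w_j\}$, in an arbitrary way. For $j\in S$ we have $x_j=w_j+g_j$, where the amplitudes $g_j$ are i.i.d. and independent of $(\mathbf w,S,\mathbf x_{S^c})$. The measurements are

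$$\mathbf y=\mathbf A\mathbf x+\sigma\mathbf z,\qquad \mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_m),\qquad m\le Rn,\qquad \mathbb E\|\mathbf A\|_F^2\le n .\tag{2}$$

The matrix may be random, independently of everything else, and the decoder knows it. We minimize $\mathrm{MSE}=\mathbb E\|\hat{\mathbf x}-\mathbf x\|^2/n$ over matrices and decoders.

Let $P_n$ be the empirical distribution of the $p_j$. Asymptotic statements assume that

$$P_n\to P\ \text{ weakly},\qquad \mathbb E\sum_G|G|^2=o(n^2).\tag{3}$$

We write $\mathbb E_P$ for the mean over $p\sim P$, and $\bar p=\mathbb E_P\,p$.

## 2. BACKGROUND

Without side information, Wu and Verdú [7] showed that the error can be kept proportional to $\sigma^2$ once $R$ exceeds the density of the continuous components. They noted that no general formula was known for the error of the best linear encoder. For independent activity with equal probabilities, Haikin, Zamir and Gavish [8] extended the Welch bound [9] to the second, third and fourth moments of a random submatrix. Their bounds asymptotically match Wachter's MANOVA law [10], and they raise the corresponding question for the inverse moment. When every coordinate is active, the problem is related to sequence design for CDMA [11].

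Our lower bound applies Welch's argument along a process that gradually reveals the support. Tracking a potential along such a process is in the spirit of localization schemes [13].

We use the following standard facts.

**(F1)** (van Trees inequality [14].) Let $\mathbf g$ have independent entries with an absolutely continuous density $f$ and Fisher information $J=\int f'^2/f<\infty$. Every estimate of $\mathbf g$ from $\mathbf B\mathbf g+\sigma\mathbf z$ has expected squared error at least $\operatorname{tr}(J\mathbf I+\sigma^{-2}\mathbf B^T\mathbf B)^{-1}$. Such an $f$ is bounded.

Let $\mathbf U$ consist of $M$ rows of a Haar orthogonal $N\times N$ matrix.

**(F2)** For a fixed unit vector $\mathbf h$, $\Pr(\|\mathbf U\mathbf h\|\le t)\le(2t\sqrt{N/M})^M$ [15].

**(F3)** If $M<N$, an $L$-Lipschitz function of $\mathbf U$ in the Frobenius norm has variance $O(L^2/N)$ [16].

**(F4)** If $|S|=k\le M-2$, then $\mathbb E\operatorname{tr}(\mathbf U_S^T\mathbf U_S)^{-1}=k(N-k-1)/(M-k-1)$. Indeed, for $M<N$ the squared distance from one column of $\mathbf U_S$ to the span of the others is $\mathrm{Beta}(\frac{M-k+1}2,\frac{N-M}2)$.

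## 3. THE OPTIMAL SIDE-INFORMATION AIDED SYSTEM

### 3.1. Stratified Measurements

Divide $[0,1]$ into finitely many intervals, and put the coordinates whose $p_j$ lie in the same interval into one class. A class $c$ of size $n_c$ receives a row share $\pi_c\in[0,1]$ and an energy $e_c$ per column. It is measured on its own by $\sqrt{e_c/\pi_c}\,\mathbf U_c$, where $\mathbf U_c$ has $\lfloor\pi_cn_c\rfloor$ Haar orthonormal rows. We call this block-diagonal matrix a *stratified design*. It does not use the groups.

Two functions describe its performance. The first is

$$\varphi(p,\pi)=\frac{p(1-p)\pi}{\pi-p}\qquad(0\le p<\pi\le1),$$

with $\varphi(0,0)=0$, $\varphi(1,1)=1$, and $\varphi=\infty$ otherwise. The second, $F(p,\pi,e)$, is the smaller root $Y$ of

$$e\,(p-Y)(\pi-Y)=\pi Y(1-Y),\tag{4}$$

with $F=0$ if $\pi e=0$. It is continuous, and $e(p-F)=\varphi(F,\pi)$ when $\pi>0$. Since $\varphi$ increases in its first argument, $F$ is nondecreasing and 1-Lipschitz in $p$.

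### 3.2. Theoretical Limits

Define

$$D_P(R,\sigma^2)=\inf\ \mathbb E_P\big[p-F(p,\pi(p),e(p)/\sigma^2)\big],\qquad \zeta_P(R)=\Big(\inf\ \mathbb E_P\sqrt{\varphi(p,\pi(p))}\Big)^2 .\tag{5}$$

The infima are over functions $\pi(\cdot)\in[0,1]$ and $e(\cdot)\ge0$ with $\mathbb E_P\pi\le R$ and $\mathbb E_Pe\le1$.

**Theorem 1** (known support, every noise level). *Let $g_j\sim\mathcal N(0,1)$, let the decoder also know $S$ and $\mathbf x_{S^c}$, and let $R,\sigma>0$.*

*(a) For every $n$, every support model (1) and every matrix satisfying (2), $\mathrm{MSE}\ge D_{P_n}(R,\sigma^2)$.*

*(b) Under (3), the least MSE converges to $D_P(R,\sigma^2)$. Stratified designs come arbitrarily close to this limit.*

**Theorem 2** (unknown support, low noise). *Assume (3) and $\bar p<R\le1$. Let $g_j$ have finite variance and finite Fisher information. Let the nonzero $|w_j|$ lie in $[1/B,B]$ for a constant $B$. If $\mathrm{MSE}_n^\star$ is the least error for a decoder that knows only $\mathbf y$, $\mathbf A$ and $\mathbf w$, then*

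$$\lim_{\sigma\to0}\ \liminf_{n\to\infty}\frac{\mathrm{MSE}_n^\star}{\sigma^2}=\lim_{\sigma\to0}\ \limsup_{n\to\infty}\frac{\mathrm{MSE}_n^\star}{\sigma^2}=\zeta_P(R).$$

*Stratified designs come arbitrarily close to this noise sensitivity.*

**Remark 1** (water-filling). The function $\sqrt{\varphi(p,\cdot)}$ is convex. For $0<p<1$, the minimizer of $\sqrt{\varphi(p,\pi)}+\pi/(2\sqrt\mu)$ is

$$\pi_\mu(p)=\min\{1,\tilde\pi\},\qquad\text{where }\ \tilde\pi>p\ \text{ solves }\ \tilde\pi(\tilde\pi-p)^3=\mu\,p^3(1-p).\tag{6}$$

Set $\pi_\mu(0)=0$ and $\pi_\mu(1)=1$. Both $\pi_\mu$ and $\varphi(p,\pi_\mu(p))$ are continuous on $[0,1]$. If $R<P(p>0)$, the optimal rows are given by (6) with $\mathbb E_P\pi_\mu=R$. Otherwise one takes $\pi=1$ for all $p>0$. The optimal energy is proportional to $\sqrt\varphi$. So likely coordinates are sampled at full rate, while unlikely ones receive rows in proportion to about $p^{3/4}$ and energy in proportion to about $p^{1/2}$.

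**Proposition 1.** *Under the assumptions of Theorem 2, with $\bar p>0$:*

*(i) $\zeta_P(R)\le\varphi(\bar p,R)$, with equality only if $P$ is a point mass.*

*(ii) Every design with $\lfloor Rn\rfloor$ rows and independent centred Gaussian entries, whose variances depend only on the column, has noise sensitivity at least*
$$\frac{R}{R-\bar p}\,(\mathbb E_P\sqrt p)^2>\zeta_P(R).$$

*(iii) With $C_P=\big(\mathbb E_P[(p^2(1-p))^{1/3}]\big)^3$,*
$$\frac{C_P}{R-\bar p}\le\zeta_P(R)\le\Big(\sqrt{\frac{C_P}{R-\bar p}}+1\Big)^2 .$$

**Remark 2** (the value of side information at the encoder). Let the pairs $(w_j,\mathbf 1_{j\in S})$ be i.i.d., and let $P$ be the law of $\Pr(j\in S\mid w_j)$. An encoder without $\mathbf w$ has $p_j\equiv\bar p$. By Theorem 2, giving it $\mathbf w$ divides the noise sensitivity by exactly $\varphi(\bar p,R)/\zeta_P(R)$.

The designs of [1] belong to the family in (ii). Their loss against the optimum is unbounded: let $R\downarrow\bar p$, and then let $P$ concentrate near $\{0,1\}$, so that $C_P\to0$.

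**Remark 3** (dependence). Even an encoder that knows the groups gains nothing from them asymptotically. Some restriction on the dependence is necessary, however. Suppose exactly one coordinate of each pair is active, and measure the sum of each pair. Then $R=\bar p=1/2$ and the known-support error is below $\sigma^2/2$, whereas $D_P(1/2,\sigma^2)\sim\sigma/\sqrt8$.

### 3.3. Proof of Theorem 1(a)

**Reduction to a linear inequality.** Absorb $1/\sigma$ into $\mathbf A$, and fix $\mathbf A$ and the partition. Denote the columns by $\mathbf a_j$, and put

$$e_j=\|\mathbf a_j\|^2,\qquad Y_j=\mathbb E\big[\mathbf 1_{j\in S}\,\mathbf a_j^T(\mathbf I+\mathbf A_S\mathbf A_S^T)^{-1}\mathbf a_j\big].$$

The least total error is $\mathbb E\operatorname{tr}(\mathbf I+\mathbf A_S^T\mathbf A_S)^{-1}=\sum_j(p_j-Y_j)$. For $\lambda,\nu>0$, define

$$\Psi(p)=\max_{\pi\in[0,1],\,e\ge0}\big[F(p,\pi,e)-\lambda\pi-\nu e\big].$$

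This is continuous in $p$, since only $e\le1/\nu$ matters. We shall prove

$$\sum_jY_j\le\lambda m+\nu\sum_je_j+\sum_j\Psi(p_j).\tag{7}$$

Both sides are continuous in the $p_j$, so we may assume $0<p_j<1$.

For $0<p<1$, set $\omega^2=(1-Y)/(p-Y)$ and

$$\rho(Y,e)=\Big(\frac1Y-\frac{\omega^2}e\Big)^{-1}=Y+\frac{(Y\omega)^2}{e-Y\omega^2}\qquad(0\le Y<p,\ e>Y\omega^2),$$

with $\rho(0,e)=0$ for all $e\ge0$. The function $\omega^2=1+(1-p)/(p-Y)$ is increasing and log-convex in $Y$. Hence $Y\omega$ and $Y\omega^2$ are convex, and so is $\rho$.

Call $(Y,e)$ *feasible* if $0\le Y\le pe/(1+e)$. Each $(Y_j,e_j)$ is feasible for $p_j$. For $e>0$, equation (4) shows that $\rho(\cdot,e)$ inverts $F(p,\cdot,e)$ on the feasible interval. Thus $\Psi(p)$ is the maximum of $Y-\lambda\rho-\nu e$ over feasible points, and $F$ is concave in $(\pi,e)$. Lagrange duality gives

$$D_P(R,\sigma^2)=\bar p-\inf_{\lambda,\nu>0}\big[\lambda R+\nu/\sigma^2+\mathbb E_P\Psi(p)\big].\tag{8}$$

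Inequality (7) can be averaged over a random matrix and partition. So (7) and (8) imply Theorem 1(a). They also give the lower bound in (b), since $\Psi$ is continuous.

The proof of (7) uses three lemmas. The first controls the interaction of columns within a group.

**Lemma 1.** *Let $\mathbf L$ be lower triangular with positive diagonal, and suppose $\mathbf Q=\mathbf L\mathbf L^T\preceq\mathbf I$. If $\gamma_j\ge\theta_j>0$, then*

$$\sum_{i,j}\gamma_i\gamma_j(\delta_{ij}-Q_{ij})^2+2\sum_j\gamma_j\theta_j(1+\ln L_{jj}^2)-2\sum_{i\le j}\theta_i\gamma_jL_{ji}^2\le\sum_j\chi(\gamma_j,\theta_j),$$

*where $\chi(\gamma,\theta)=\gamma^2-\theta^2+2\gamma\theta\ln(\theta/\gamma)$.*

*Proof.* We use induction on the dimension. Write
$$\mathbf L=\begin{pmatrix}\sqrt d&0\\ \mathbf c&\mathbf L'\end{pmatrix},\qquad \mathbf Q'=\mathbf L'\mathbf L'^T,\qquad \boldsymbol\Gamma=\operatorname{diag}(\gamma_2,\gamma_3,\dots),$$
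and let $\gamma=\gamma_1$, $\theta=\theta_1$, $\varepsilon=\mathbf c^T\boldsymbol\Gamma\mathbf c$. The left side for $\mathbf L$ minus the left side for $\mathbf L'$ equals

$$f(d)+2(\gamma d-\theta)\varepsilon+\varepsilon^2-2\mathbf c^T\boldsymbol\Gamma(\mathbf I-\mathbf Q')\boldsymbol\Gamma\mathbf c,\tag{9}$$

where $f(d)=\gamma^2(1-d)^2+2\gamma\theta(1+\ln d-d)$.

If $d=1$, then $\mathbf c=\mathbf 0$. Otherwise the Schur complement of $\mathbf I-\mathbf Q$ gives $\mathbf I-\mathbf Q'\succeq\mathbf c\mathbf c^T/(1-d)$, so the last two terms of (9) sum to at most $-\varepsilon^2/(1-d)$. In both cases $\mathbf Q'\preceq\mathbf I$, and (9) is at most $f(d)+(1-d)(\gamma d-\theta)_+^2$.

Now $f'(x)=-2\gamma(1-x)(\gamma x-\theta)/x$. So the maximum of $f$ on $(0,1]$ is $f(\theta/\gamma)=\chi(\gamma,\theta)$. For $d>\theta/\gamma$, integration gives $f(\theta/\gamma)-f(d)\ge(1-d)(\gamma d-\theta)^2$. Hence (9) is at most $\chi(\gamma,\theta)$. ∎

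**Tangent planes.** Given $p$, call $(\beta,h)$ *admissible* if $\beta>1$, $h\ge0$ and $K>0$, where

$$q_0=\frac{p\beta}{\beta-1},\qquad q_1=\frac p{\beta-1},\qquad K=1+h-q_0,\qquad u_1=1-p+h .$$

Put $Y^*=ph/u_1$, $e^*=\beta h$, and

$$\ell(Y,e)=\frac{hq_0}K+\frac{q_0u_1^2}{p^2K^2}\Big(q_0+\frac{hq_1}{1-p}\Big)(Y-Y^*)-\frac{q_1^2(1+h)}{pK^2}(e-e^*).\tag{10}$$

Every point with $Y>0$ in the domain of $\rho$ is $(Y^*,e^*)$ for an admissible pair with $h>0$, and $\ell$ is the tangent plane of $\rho$ there. To check this, use

$$\partial_Y\rho=\rho^2\Big(\frac1{Y^2}+\frac{1-p}{e(p-Y)^2}\Big),\qquad\partial_e\rho=-\frac{\rho^2\omega^2}{e^2}.$$

At $(Y^*,e^*)$ we have $\omega^2=(1+h)/p$, $\ p-Y=p(1-p)/u_1$ and $\rho=hq_0/K$.

**Lemma 2.** *Choose an admissible pair $(\beta_j,h_j)$ for each $j$. Suppose that, within each group, $\beta_j$ is a nondecreasing function of $p_j$ and $\beta_j(1-p_j)/p_j$ is a nonincreasing function of $p_j$. Then $\sum_j\ell_j(Y_j,e_j)\le m$.*

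*Proof.* **Step 1: a schedule for each coordinate.** We drop the index $j$. For $t\in[0,1]$, let $c=q_0q_1/p$ and define

$$\frac1q=\frac1{q_0}+\frac tc,\qquad p(t)=q_0-q,\qquad v=\frac{q_1}q,\qquad\theta=\frac qK,\qquad u=q+K=1-p(t)+h .$$

Then $p(t)$ increases from $0$ to $p$, and $v$ increases from $1/\beta$ to $1$. Define also

$$\kappa^0=\frac{q^2}{c(1-p(t))},\quad\kappa^1=\frac qc,\quad\gamma^0=\frac{(1+\theta)q}{1-p(t)},\quad\gamma^1=1+\theta,\quad\xi^0=\frac{(\gamma^0)^2}{\kappa^0},\quad\xi^1=\frac{(\gamma^1)^2}{\kappa^1}.$$

Thus $\kappa^0=\dot p(t)/(1-p(t))$ and $\kappa^1=\dot v/v$. Also $\theta/\gamma^0=(1-p(t))/u\le1$. We have $\dot\theta=-\kappa^1\theta$ and $\dot\kappa^1=-(\kappa^1)^2$, and $\alpha:=(1-p(t))\xi^0$ equals $c(1+\theta)^2$. It follows that

$$\dot\xi^1+\kappa^1\xi^1=2\gamma^1,\qquad\kappa^0\xi^0-\dot\xi^0=\frac{-\dot\alpha}{1-p(t)}=2\gamma^0\theta,\qquad\xi^0\kappa^1=\xi^1\kappa^0=\gamma^0\gamma^1 .\tag{11}$$

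Finally, $p(t)=p\beta t/(1-t+\beta t)$, which gives

$$\frac1{\kappa^0}=\frac{(1-t)^2}{p\beta}+t(1-t)\frac{2-p}p+t^2\,\frac{\beta(1-p)}p .$$

By hypothesis, $\kappa_j^0(t)$ is therefore nondecreasing in $p_j$ within each group, at every time $t$.

**Step 2: revealing the support.** Order each group by decreasing $p_j$. We construct an increasing Markov process $S_t$ with $S_0=\emptyset$, independently across groups. In each group, the selected coordinates form an initial segment. The segment jumps forward to end at a currently unselected $j$ at rate $\kappa_j^0-\kappa_{j+1}^0\ge0$. Here $j+1$ is the next member of the group, and its rate is read as zero if there is none.

Every unselected $j$ is then selected at total rate $\kappa^0_j$, so $\Pr(j\in S_t)=p_j(t)$. The law of a random initial segment is determined by its marginals. Hence $S_1$ has the law of $S$.

**Step 3: the potential.** Put

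$$\mathbf N=\mathbf I+\sum_{j\in S_t}v_j\mathbf a_j\mathbf a_j^T,\qquad\mathbf b_j=\sqrt{v_j}\,\mathbf N^{-1/2}\mathbf a_j .$$

For each group, let $\mathbf B$ collect its unselected $\mathbf b_j$ in order. Let $\mathbf L$ be lower triangular with positive diagonal and $\mathbf L(\mathbf I+\mathbf B^T\mathbf B)\mathbf L^T=\mathbf I$. For an unselected $j$, set $d_j=L_{jj}^2$ and $\mathbf r_j=\sum_{i\le j}L_{ji}\mathbf b_i$. For a selected $j$, set $\mathbf r_j=\mathbf b_j$.

Within the unselected part of a group, $\langle\mathbf r_i,\mathbf r_j\rangle=\delta_{ij}-Q_{ij}$, where $\mathbf Q=\mathbf L\mathbf L^T\preceq\mathbf I$. For an initial segment $C$ of that part,

$$(\mathbf I+\mathbf B_C\mathbf B_C^T)^{-1}=\mathbf I-\sum_{j\in C}\mathbf r_j\mathbf r_j^T,\qquad\big[(\mathbf I+\mathbf B_C^T\mathbf B_C)^{-1}\big]_{ii}=\sum_{j\in C}L_{ji}^2 .\tag{12}$$

The potential is

$$\Phi=\sum_{j\in S_t}\xi_j^1\|\mathbf b_j\|^2-\sum_{j\notin S_t}\xi_j^0\ln d_j .$$

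When $\xi_j,\kappa_j,\gamma_j$ appear without a superscript, it is $1$ for selected $j$ and $0$ for unselected $j$.

**Step 4: the drift.** Suppose the inner products $\mathbf b_i^T\mathbf b_j$ are replaced by $\mathbf b_i^T(\mathbf I-\mathbf W)\mathbf b_j$. For selected $i$, $\|\mathbf b_i\|^2$ decreases by $\mathbf r_i^T\mathbf W\mathbf r_i$.

For unselected $i$, $1/d_i$ is the minimum of $\|\mathbf s\|^2+\|\mathbf B\mathbf s\|^2$ over vectors $\mathbf s$ with $s_i=1$ that vanish after position $i$. The minimizer is row $i$ of $\mathbf L$ divided by $L_{ii}$. Reusing it shows that $-\ln d_i$ decreases by at least $\mathbf r_i^T\mathbf W\mathbf r_i$.

Apart from the explicit time dependence of the weights $\xi$, there are four contributions to the drift.

- Growth of the selected $v_j$ inside $\mathbf N$ acts as above, with $\mathbf W=\sum_{j\in S_t}\kappa_j^1\mathbf r_j\mathbf r_j^T\,dt$.
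- A jump that selects $C$ acts as above, with $\mathbf W=\sum_{j\in C}\mathbf r_j\mathbf r_j^T$, on all previously selected coordinates and on the other groups.
- In its own group, that jump leaves $d_i$ unchanged for $i$ after $C$, because $d_i$ already accounts for all predecessors of $i$. By (12), it replaces the term of each $i\in C$ by $\xi_i^1(1-\sum_{j\in C}L_{ji}^2)$.
- Growth of the factor $\sqrt{v_i}$ in $\mathbf b_i$ increases $\|\mathbf b_i\|^2$ at relative rate $\kappa_i^1$. For unselected $i\le j$ in one group, it changes $-\ln d_j$ at rate $\kappa_i^1(\delta_{ij}-L_{ji}^2)$. This follows from (12) by differentiating the leading minors of $\mathbf I+\mathbf B^T\mathbf B$.

Adding these and using (11), the drift of $\Phi$ is at most

$$-\sideset{}{^*}\sum_{i,j}\xi_i\kappa_j\langle\mathbf r_i,\mathbf r_j\rangle^2+2\sum_{j\in S_t}\gamma_j\|\mathbf r_j\|^2+\sum_{j\notin S_t}\Big[2\gamma_j\theta_j\ln d_j+2\gamma_j(1+\theta_j)-\sum_{i\le j}(\xi_j^0\kappa_i^1+\xi_i^1\kappa_j^0)L_{ji}^2\Big].\tag{13}$$

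The starred sum is over all ordered pairs, including $i=j$, except those with both members unselected and in the same group. The inner sum is over unselected $i$ in the group of $j$.

The arithmetic-geometric mean inequality gives

$$\xi_i\kappa_j+\xi_j\kappa_i\ge2\gamma_i\gamma_j,\qquad\xi_j^0\kappa_i^1+\xi_i^1\kappa_j^0\ge2\gamma_j^0(1+\theta_i).$$

Let $\mathbf M=\sum_j\gamma_j\mathbf r_j\mathbf r_j^T$. The matrix $\mathbf M$ is $m\times m$, so $\|\mathbf M-\mathbf I\|_F^2\ge0$ gives $\|\mathbf M\|_F^2\ge2\operatorname{tr}\mathbf M-m$. This is Welch's argument. The starred sum is therefore at least

$$2\sum_j\gamma_j\|\mathbf r_j\|^2-m-\sum_{\text{groups}}\ \sum_{i,j\text{ unselected}}\gamma_i\gamma_j(\delta_{ij}-Q_{ij})^2 .$$

Substitute this into (13). The selected terms cancel. For unselected $j$ we have $\|\mathbf r_j\|^2=1-\sum_iL_{ji}^2$, so what remains from each group is exactly the left side of Lemma 1. The drift is thus at most $m+\sum_{j\notin S_t}\chi(\gamma_j^0,\theta_j)$. Dynkin's formula for this finite-state process yields

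$$\mathbb E\Phi(1)-\Phi(0)\le m+\sum_j\int_0^1(1-p_j(t))\,\chi(\gamma^0_j,\theta_j)\,dt .\tag{14}$$

**Step 5: the integral.** Drop $j$ again, and put

$$d^*=\frac{1-p(t)}u,\qquad\Lambda=-\alpha\ln d^*+\frac{c\,h\,u\,p(t)}{K^2q}.$$

Using $\dot p(t)=-\dot q=-\dot u=q^2/c$ and (11),

$$\dot\Lambda=-\dot\alpha\ln d^*+\frac h{K^2}\Big[\frac{uq^2}{1-p(t)}+uq+Kp(t)\Big],$$
$$(1-p(t))\chi(\gamma^0,\theta)=-\dot\alpha\ln d^*+\frac h{K^2}\Big[\frac{uq^2}{1-p(t)}+q^2\Big].$$

Their difference is $h(q+p(t))/K=hq_0/K$, a constant. Define

$$H(Y)=\xi^1(1)\,Y-\alpha(1)\ln(1-Y/p),\qquad I(e)=\alpha(0)\ln(1+e/\beta).$$

Then $\Lambda(1)=H(Y^*)$ and $\Lambda(0)=I(e^*)$. The integral in (14) is therefore $H(Y^*)-I(e^*)-hq_0/K$.

**Step 6: the endpoints.** At $t=0$ we have $1/d_j\le1+e_j/\beta_j$, so $\Phi(0)\le\sum_jI_j(e_j)$.

At $t=1$, let $E_j$ consist of the predecessors of $j$ in its group, together with the part of $S$ outside that group. Put

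$$1/\tilde d_j=1+\mathbf a_j^T(\mathbf I+\mathbf A_{E_j}\mathbf A_{E_j}^T)^{-1}\mathbf a_j .$$

This variable is independent of the event $j\in S$. If $j\notin S$, then $d_j=\tilde d_j$. If $j\in S$, then $E_j\subset S\setminus\{j\}$, so $\|\mathbf b_j\|^2\le1-\tilde d_j$. Consequently $\mathbb E\tilde d_j\le1-Y_j/p_j$, and Jensen's inequality gives $\mathbb E\Phi(1)\ge\sum_jH_j(Y_j)$.

Now (14) reads

$$\sum_j\Big[\frac{h_jq_{0,j}}{K_j}+H_j(Y_j)-H_j(Y_j^*)-I_j(e_j)+I_j(e_j^*)\Big]\le m .$$

The function $H$ is convex and $I$ is concave. Moreover, $H'(Y^*)$ and $-I'(e^*)$ are the two slopes in (10). So each bracket is at least $\ell_j(Y_j,e_j)$. ∎

Lemma 2 applies only to suitably ordered tangent planes. The next lemma shows that the planes at the optimal allocation are ordered in this way.

**Lemma 3.** *For all $\lambda,\nu>0$ there are admissible pairs $(\beta(p),h(p))$, $0<p<1$, such that $\beta(p)$ is nondecreasing, $\beta(p)(1-p)/p$ is nonincreasing, and*

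$$Y-\lambda\ell(Y,e)-\nu e\le\Psi(p)\qquad\text{for every feasible }(Y,e).\tag{15}$$

*Proof.* Put $k=\sqrt{\lambda/\nu}$ and $o=p/(1-p)$. We first maximize $Y-\lambda\rho-\nu e$ over the whole domain of $\rho$.

For fixed $Y>0$, the unique best energy is $e=Y\omega(\omega+k)$. It gives the value $Y[1-\nu(\omega+k)^2]$, and corresponds to
$$\beta=\frac{\omega(\omega+k)}{\omega^2-1}.$$
Write $Y=(p\omega^2-1)/(\omega^2-1)$ with $\omega\ge p^{-1/2}$. Differentiation shows that the unique maximizer $\hat\omega$ solves

$$o\,(\omega^2-1)=V(\omega),\qquad V(\omega):=1+\frac{\omega}{\omega^2-1}\Big(\frac1{\nu(\omega+k)}-(\omega+k)\Big)_+ .$$

This includes the case $\nu(p^{-1/2}+k)^2\ge1$, in which $\hat\omega=p^{-1/2}$ and $Y=0$.

The function $V$ is nonincreasing, so $\hat\omega$ decreases with $p$. Hence $\hat\beta=\hat\omega(\hat\omega+k)/(\hat\omega^2-1)$ increases with $p$, while $\hat\beta/o=\hat\omega(\hat\omega+k)/V(\hat\omega)$ decreases. The function $1/(1-p)$ has the same two properties. Therefore so does

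$$\beta(p)=\max\{\hat\beta,\ 1/(1-p)\}.$$

It remains to choose $h$. A point with $h>0$ is feasible exactly when $\beta\ge1/(1-p)$. There are three cases.

*The maximizer has $Y=0$.* Here $\beta(p)=(1+k\sqrt p)/(1-p)$, and we take $h=0$. This pair is admissible, with $q_1/K=\sqrt p/k$. By (10), the left side of (15) equals $Y[1-\nu(p^{-1/2}+k)^2]\le0\le\Psi(p)$.

*The maximizer has $Y>0$ and is feasible.* Take the tangent plane there. Then (15) is the first-order optimality condition.

*The maximizer is infeasible.* For $\omega$ slightly above $p^{-1/2}$, the point with $e=Y\omega(\omega+k)$ is feasible and has positive value. So a maximizer over the feasible set has $Y>0$. By concavity and the uniqueness above, it cannot be an interior point. It thus has $\beta=1/(1-p)=\beta(p)$. Take the tangent plane there. First-order optimality on the convex feasible set gives (15). ∎

Summing (15) over $j$ and applying Lemma 2 proves (7), and hence Theorem 1(a). ∎

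### 3.4. Proof of Theorem 1(b)

Only achievability remains. By (3) and Chebyshev's inequality, the density of $S$ concentrates in any class of linear size.

Consider one class of size $N$, with limiting density $p>0$. Absorb $1/\sigma^2$ into $e$, and write its block as $\sqrt t\,\mathbf U$, where $t=e/\pi$ and $M=\lfloor\pi N\rfloor$. Fix $S$ with $|S|/N\to p$, and put

$$s_j=t\,\mathbf u_j^T\big(\mathbf I+t\mathbf U_{S\setminus j}\mathbf U_{S\setminus j}^T\big)^{-1}\mathbf u_j\in[0,t].$$

The error at $j\in S$ is $1/(1+s_j)$. Let $\mathbf N=\mathbf I+t\mathbf U_S\mathbf U_S^T$. We have $\operatorname{tr}\mathbf N^{-1}=M-\sum_{j\in S}s_j/(1+s_j)$. Since $\mathbf U\mathbf U^T=\mathbf I$, we also have $\operatorname{tr}\mathbf N^{-1}=\sum_j\mathbf u_j^T\mathbf N^{-1}\mathbf u_j$. Together these give

$$tM=(1+t)\sum_{j\in S}\frac{s_j}{1+s_j}+\sum_{j\notin S}s_j .$$

By symmetry, the $s_j$ with $j\in S$ have a common mean $\bar s$. The others involve one more column, so their mean is at most $\bar s$. All variances tend to zero by (F3); if $M=N$, then $s_j=t$.

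Writing $y=\bar s/(1+\bar s)$, we obtain
$$e\le(1+e/\pi)\,py+(1-p)\frac y{1-y}+o(1).$$
The right side increases with $y$, and equality corresponds to (4) with $Y=py$. So the error per coordinate is at most $p-F(p,\pi,e)+o(1)$.

Now take nearly optimal functions in (5) with both constraints strict. Use short intervals whose interior endpoints are not atoms of $P$. Let $\pi_c$ and $e_c$ be the conditional means of these functions on each interval. Classes of $P$-measure zero contribute $o(1)$. Concavity of $F$ in $(\pi,e)$ and its Lipschitz property in $p$ complete the proof. ∎

### 3.5. Proof of Theorem 2

**Lower bound.** Reveal $S$ and $\mathbf x_{S^c}$ to the decoder. By (F1) and Theorem 1,
$$\liminf_n\mathrm{MSE}^\star_n\ge J^{-1}D_P(R,J\sigma^2).$$
It suffices to show that $\liminf_{\sigma\to0}D_P(R,\sigma^2)/\sigma^2\ge\zeta_P(R)$.

For $\lambda>0$, let $\psi_\lambda(p)=\min_\pi[\sqrt{\varphi(p,\pi)}+\lambda\pi]$. It is continuous by Remark 1. Take any allocation in (5), and write $Y=F(p,\pi,e/\sigma^2)$ and $D=\mathbb E_P(p-Y)$. We have $e(p-Y)\ge\sigma^2\varphi(Y,\pi)$, so Cauchy–Schwarz gives

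$$\sqrt{D/\sigma^2}\ge\mathbb E_P\sqrt{\varphi(Y,\pi)}\ge\mathbb E_P\psi_\lambda(Y)-\lambda R .$$

If $D/\sigma^2$ stays bounded, then $Y\to p$ in mean, and the right side tends to $\mathbb E_P\psi_\lambda(p)-\lambda R$. Since $R>\bar p$, convex duality shows that the supremum of this expression over $\lambda$ is $\sqrt{\zeta_P(R)}$.

**Upper bound.** We show that at low noise, finding the support costs nothing to leading order.

**Lemma 4.** *Consider a class of size $N$ with $|S|/N\to p$ in probability. Observe $\mathbf y=\mathbf U\mathbf x+\tau\mathbf z$, where $\mathbf U$ has $M=\lfloor\pi N\rfloor$ Haar rows and $p<\pi\le1$. The least error satisfies*
$$\limsup_{\tau\to0}\ \limsup_{N\to\infty}\frac{\mathbb E\|\hat{\mathbf x}-\mathbf x\|^2}{N\tau^2}\le\frac{p(1-p)}{\pi-p}.$$

*Proof.* Fix $0<\eta<(\pi-p)/12$, and let $B_1=B+(\mathbb Eg^2)^{1/2}+2$. Let $\mathcal X$ be the set of vectors of norm at most $B_1\sqrt N$ with at most $(p+\eta)N$ coordinates outside $\{0,w_j\}$. Let $\hat{\mathbf x}$ minimize $\|\mathbf y-\mathbf U\mathbf x'\|$ over $\mathbf x'\in\mathcal X$.

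Choose $\delta<1/B$ small in terms of $\eta$, and then take $\tau$ sufficiently small. The following events have probability tending to one.

1. We have $\big||S|-pN\big|\le\eta N$, $\ \|\mathbf x\|\le(B_1-1)\sqrt N$ and $\|\mathbf z\|\le2\sqrt N$. Also, at most $\eta N$ indices $j\in S$ have $x_j$ within $\delta$ of $\{0,w_j\}$. This uses the law of large numbers and the boundedness of the density.

2. Every $\mathbf U_T$ with $|T|\le(p+\pi)N/2$ has smallest singular value at least a constant $c_0=c_0(p,\pi)>0$. Indeed, (F2) and $c_0$-nets of the unit spheres bound the failure probability by $2^N(3/c_0)^{(p+\pi)N/2}(4c_0\sqrt{N/M})^M$, which tends to zero for small $c_0$.

3. Every $\mathbf x'\in\mathcal X$ with $\|\mathbf U(\mathbf x'-\mathbf x)\|\le4\tau\sqrt N$ satisfies $\|\mathbf x'-\mathbf x\|^2\le\eta\delta^2N$. Indeed, $\mathcal X$ has a $\tau\sqrt N$-net of size at most $3^N(3B_1/\tau)^{(p+\eta)N}$. A violation gives a net point at distance at least $\delta\sqrt{\eta N}/2$ from $\mathbf x$ whose image is within $5\tau\sqrt N$ of $\mathbf U\mathbf x$. By (F2), each net point does this with probability at most $(20\tau\sqrt{N/M}/(\delta\sqrt\eta))^M$. The union bound tends to zero because $\pi>p+\eta$.

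4. Let $\boldsymbol\Pi_T$ project onto the range of $\mathbf U_T$. For all $\Delta$ with $|\Delta|\le5\eta N$, we have $\|(\boldsymbol\Pi_{S\cup\Delta}-\boldsymbol\Pi_S)\mathbf z\|^2\le\eta'N$, where $\eta'=O(\eta\ln(1/\eta))$. This follows from chi-square tails and a union bound.

Assume these events. Since $\mathbf x\in\mathcal X$, event 3 applies to $\hat{\mathbf x}$. So at most $\eta N$ coordinates have error at least $\delta$.

Let $\hat S=\{j:\hat x_j\notin\{0,w_j\}\}$. Then $|S\setminus\hat S|\le2\eta N$, and hence $|\hat S\setminus S|\le4\eta N$. Outside $S\cup\hat S$, every nonzero error is at least $1/B$. Thus $\hat{\mathbf x}-\mathbf x$ is supported on $S\cup\Delta$ for some $|\Delta|\le5\eta N$.

Let $\mathbf x^\circ$ be the least-squares estimate given $S$ and $\mathbf x_{S^c}$, so that $\mathbf U(\mathbf x^\circ-\mathbf x)=\tau\boldsymbol\Pi_S\mathbf z$. By events 1 and 2, $\mathbf x^\circ\in\mathcal X$ for small $\tau$. Comparing the residuals of $\hat{\mathbf x}$ and $\mathbf x^\circ$ gives

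$$\|\tau\boldsymbol\Pi_{S\cup\Delta}\mathbf z-\mathbf U(\hat{\mathbf x}-\mathbf x)\|\le\tau\|(\boldsymbol\Pi_{S\cup\Delta}-\boldsymbol\Pi_S)\mathbf z\| .$$

By events 2 and 4, $\|\hat{\mathbf x}-\mathbf x^\circ\|\le2\tau\sqrt{\eta'N}/c_0$. The error of $\mathbf x^\circ$ is given by (F4).

The complement of the four events contributes $o(N)$, since $\hat{\mathbf x}\in\mathcal X$ and $\|\mathbf x\|^2/N$ is uniformly integrable. Letting $\eta\to0$ proves the lemma. ∎

Apply Lemma 4 to each class, with $\tau^2=\sigma^2\pi_c/e_c$. A class of density $p_c$ then has noise sensitivity at most $\varphi(p_c,\pi_c)/e_c$. If $p_c=\pi_c=1$, the same bound follows by inverting $\mathbf U_c$.

Choose $\mu$ with $\mathbb E_P\pi_\mu<R$ and $\mathbb E_P\sqrt{\varphi(p,\pi_\mu)}$ arbitrarily close to $\sqrt{\zeta_P(R)}$. Use short intervals as in §3.4. Set $\pi_c=\min\{1,\pi_\mu(p_c)+\epsilon\}$, and take $e_c$ proportional to $\sqrt{\varphi(p_c,\pi_c)}+\epsilon$ with mean $1-\epsilon$. By the continuity in Remark 1, the total noise sensitivity comes arbitrarily close to $\zeta_P(R)$. ∎

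### 3.6. Proof of Proposition 1

(i) Let $a=(R-\bar p)/(1-\bar p)$ and $\pi=a+(1-a)p$. Then $\mathbb E_P\pi=R$ and $\varphi\le p\pi/a$. Cauchy–Schwarz gives $\zeta_P\le\bar pR/a=\varphi(\bar p,R)$. Equality requires $\pi$ to be proportional to $p$, which forces $p$ to be constant.

(ii) By (F1), it suffices to treat Gaussian amplitudes and known support. Let column $j$ have entries of variance $e_j/m$, with $\sum_je_j\le n$. We may assume that the asymptotic MSE is $O(\sigma^2)$.

By Markov's inequality and (3), outside a set of supports of probability $O(\sigma)$, the conditional total error is at most $\sigma n$ and $|S|\ge(\bar p-\sigma)n$. Fix such a support, and let $\mathbf N_T=\mathbf I+\sigma^{-2}\mathbf A_T\mathbf A_T^T$. Since $\operatorname{tr}\mathbf N_S^{-1}$ equals $m-|S|$ plus the total error,

$$\frac1m\,\mathbb E\operatorname{tr}\mathbf N_{S\setminus j}^{-1}\le\frac{1+\mathbb E\operatorname{tr}\mathbf N_S^{-1}}m\le t_0:=1-\frac{\bar p}R+O(\sigma).$$

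Column $j$ is independent of the others. By Jensen's inequality, the conditional error at $j\in S$ is therefore at least $\sigma^2/(\sigma^2+e_jt_0)$. With $p'_j=(p_j-O(\sigma))_+$, Cauchy–Schwarz gives

$$\frac{\mathrm{MSE}}{\sigma^2}\ge\frac1n\sum_j\frac{p_j'}{\sigma^2+e_jt_0}\ge\frac{\big(\frac1n\sum_j\sqrt{p'_j}\big)^2}{\sigma^2+t_0}.$$

Taking limits proves the bound. For the strict inequality, the allocation $\pi=\min\{1,pR/\bar p\}$ gives $\varphi<pR/(R-\bar p)$ whenever $p>0$.

(iii) Put $a=p^2(1-p)$ and $\Delta=\pi-p$. For $0<p<1$ we have $\varphi=p(1-p)+a/\Delta$. Hölder's inequality gives $(\mathbb E_P\sqrt{a/\Delta})^2\,\mathbb E_P\Delta\ge C_P$, which is the lower bound. For the upper bound, take $\Delta$ proportional to $a^{1/3}$ with mean $R-\bar p$, and truncate $\pi$ at $1$. Then $\sqrt\varphi\le1+\sqrt{a/\Delta}$, with $0/0$ read as $0$. If $C_P=0$, then $\zeta_P=\bar p^2\le1$. ∎

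## 4. NUMERICAL ILLUSTRATION

We evaluate the formulas for the sparsest setting used in [1]. The signal has density $0.1$. The side information misses a tenth of the support and has equally many false entries. Hence $p=0.9$ on a tenth of the coordinates, and $p=1/90$ on the rest. The values in Table 1 are computed from Theorem 2 and Proposition 1, not simulated.

**Table 1.** Noise sensitivity.

| $R$ | Best matrix, side information at the decoder only | Reweighted Gaussian matrix (lower bound) | Best matrix, side information at both ends |
|---|---|---|---|
| 0.12 | 0.540 | 0.216 | 0.0521 |
| 0.15 | 0.270 | 0.108 | 0.0401 |
| 0.20 | 0.180 | 0.072 | 0.0378 |

In all three cases, (6) samples the support of $\mathbf w$ at full rate and spends the remaining rows on its complement. At $R=0.12$, side information at the encoder reduces the low-noise error about tenfold. Reweighting a Gaussian matrix leaves a factor of more than four unused.

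## 5. CONCLUSIONS

For the independent and clustered supports of model (1), we determined the best asymptotic error over all energy-constrained measurement matrices. The result holds at every noise level when the amplitudes are Gaussian and the decoder knows the support, and in the low-noise limit when it does not. In both cases the encoder needs only the activity probabilities, and it should allocate rows as well as energy according to them.

Three questions are not settled here. At a fixed noise level with unknown support, we have only a lower bound. The decoder of Lemma 4 uses exhaustive search, so we make no claim about $\ell_1$-$\ell_1$ minimization or other efficient decoders. Finally, we do not know whether Theorem 1(a) extends to every positively associated support distribution.

## 6. REFERENCES

[1] P. Song, J. F. C. Mota, N. Deligiannis, and M. R. D. Rodrigues, "The use of side information in compressive sensing: Measurement design and signal reconstruction."

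[2] J. F. C. Mota, N. Deligiannis, and M. R. D. Rodrigues, "Compressed sensing with prior information: Optimal strategies, geometry, and bounds," arXiv:1408.5250, 2014.

[3] X. Zhao and W. Dai, "Power allocation in compressed sensing of non-uniformly sparse signals," arXiv:1402.4612, 2014.

[4] F. Renna, R. Calderbank, L. Carin, and M. R. D. Rodrigues, "Reconstruction of signals drawn from a Gaussian mixture from noisy compressive measurements," arXiv:1307.0861, 2013.

[5] A. Shirazinia and S. Dey, "Power-constrained sparse Gaussian linear dimensionality reduction over noisy channels," arXiv:1410.2090, 2014.

[6] C. Guo and M. E. Davies, "Sample distortion for compressed imaging," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[7] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Trans. Inform. Theory*, vol. 58, 2012; arXiv:1111.6822.

[8] M. Haikin, R. Zamir, and M. Gavish, "Frame moments and Welch bound with erasures," arXiv:1801.04548, 2018.

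[9] L. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inform. Theory*, vol. 20, pp. 397–399, 1974.

[10] K. W. Wachter, "The limiting empirical measure of multiple discriminant ratios," *Ann. Statist.*, vol. 8, pp. 937–957, 1980.

[11] P. Viswanath, V. Anantharam, and D. Tse, "Optimal sequences, power control, and user capacity of synchronous CDMA systems with linear MMSE multiuser receivers," *IEEE Trans. Inform. Theory*, vol. 45, 1999.

[12] J. E. Steif and J. Tykesson, "Generalized divide and color models," *ALEA*, vol. 16, 2019.

[13] Y. Chen and R. Eldan, "Localization schemes: A framework for proving mixing bounds for Markov chains," in *Proc. IEEE FOCS*, 2022.

[14] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.

[15] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Structures & Algorithms*, vol. 22, pp. 60–65, 2003.

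[16] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.
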